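# A counting proof of the spectral bound for deterministic column subset selection

Claude

*Autonomous unpublished manuscript*

## Summary

Deterministic column subset selection (DCSS) filters the features of a data matrix by keeping the columns with the largest leverage scores. McCurdy, Ntranos and Pachter (2017) proved that DCSS preserves the square of the matrix on its leading rank-$k$ subspace, up to a factor $1-\epsilon$. Their argument goes through the eigenvalues of an auxiliary error matrix. We obtain the same theorem from one arithmetic observation: if $k$ numbers are each at most $1$ and their sum exceeds $k-\epsilon$, then each exceeds $1-\epsilon$. The proof uses no error matrix, no eigenvalue estimate, and no Cauchy–Schwarz inequality. The same count sharpens the accompanying Frobenius norm bound. Separately, we prove the companion theorem for random sampling without quoting a matrix concentration inequality.

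*Key words:* Column subset selection; Double counting; Leverage scores; Loewner ordering; Spectral approximation.

## 1. Introduction

Single-cell RNA sequencing produces a matrix $\mathbf A$ with $n$ rows (cells) and $d$ columns (features), and many of the columns are discarded before the cells are clustered. A submatrix $\mathbf C$ of actual columns is easy to interpret, but one also wants a guarantee that it keeps the geometry of the cells. McCurdy, Ntranos and Pachter (2017) gave such a guarantee for the DCSS algorithm of Papailiopoulos, Kyrillidis and Boutsidis (2014). This note asks how little is needed to prove it.

DCSS ranks the columns $\mathbf a_i$ of $\mathbf A$ by their rank-$k$ subspace leverage scores,

$$\tau_i(\mathbf A_k)=\mathbf a_i^T(\mathbf A_k\mathbf A_k^T)^+\mathbf a_i. \tag{1.1}$$

Here $\mathbf A_k=\mathbf U_k\mathbf\Sigma_k\mathbf V_k^T$ is the rank-$k$ truncation of the singular value decomposition (SVD), and $+$ marks the pseudoinverse. Notation is collected in Sec. 5.1. Drineas, Mahoney and Muthukrishnan (2006) used these scores as sampling probabilities.

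Two earlier arguments are closest to our subject. Papailiopoulos, Kyrillidis and Boutsidis (2014, Lemma 5) bound the smallest singular value of the selected rows of $\mathbf V_k$, which amounts to the lower half of the spectral bound. McCurdy, Ntranos and Pachter (2017) state the two-sided bound and prove it by comparing a largest eigenvalue with a trace. McCurdy (2018) gives an analogue for ridge leverage scores.

Our proof uses the standard fact that leverage scores can be computed from any orthonormal basis of the row space of $\mathbf A_k$ (Woodruff, 2014, Sec. 2.4). We choose a basis that begins with the vector whose length is to be controlled. In that basis, the stopping rule of DCSS gives the bound directly. Completing a vector to a basis is a textbook way to compare a quadratic form with a trace, and a related identity expresses sums of leverage scores through principal angles (Ordozgoiti, Matakos and Gionis, 2022). Our contribution is the resulting shorter route to the theorem.

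## 2. Methods

We first recall the algorithm and work through a small example. We then state the bounds, which are proved in the Appendix.

### 2.1 *The DCSS algorithm (Papailiopoulos, Kyrillidis and Boutsidis, 2014)*

**Algorithm 1.** *The inputs are $\mathbf A$, a rank $k\geqslant1$, and a tolerance $\epsilon>0$.*

1. *Compute the scores in Eqn. 1.1.*
2. *Put column indices into a set $\Theta$, highest score first, stopping as soon as*

$$\sum_{i\in\Theta}\tau_i(\mathbf A_k)>k-\epsilon. \tag{2.2}$$

3. *If fewer than $k$ indices were taken, continue in the same order until there are $k$.*
4. *Return $\mathbf C=\mathbf A\mathbf S$, where the columns of $\mathbf S$ are the standard basis vectors $\mathbf e_i\in\mathbb R^d$ with $i\in\Theta$.*

Multiplying a vector by $\mathbf S^T$ deletes its coordinates outside $\Theta$.

For an illustration, take $k=2$, $\epsilon=0.25$, and the toy matrix of McCurdy, Ntranos and Pachter (2017),

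$$\mathbf A=\begin{pmatrix}40&20&10\\20&10&15\end{pmatrix}. \tag{2.3}$$

Suppose we want to know how much of the second cell survives selection. An orthonormal basis of the row space that begins in the direction of this cell is $\mathbf q_1=(4,2,3)^T/\sqrt{29}$, $\mathbf q_2=(6,3,-10)^T/\sqrt{145}$. The squared coordinates are as follows.

| | Feature 1 (kept) | Feature 2 | Feature 3 (kept) | Total kept |
|---|---|---|---|---|
| $\mathbf q_1$ | 80/145 | 20/145 | 45/145 | 125/145 |
| $\mathbf q_2$ | 36/145 | 9/145 | 100/145 | 136/145 |
| Sum (leverage score) | 0.8 | 0.2 | 1 | 1.8 |

DCSS reaches the total $1.8$ by adding along the bottom row. We reach it by adding down the last column. Neither entry of that column can exceed $1$, so neither can be below $0.8$. The general proof is this same count.

### 2.2 *Bounds for DCSS*

The following is the main theorem of McCurdy, Ntranos and Pachter (2017), with its original hypotheses and constants.

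**Theorem 2.1** Suppose that $\mathbf A\in\mathbb R^{n\times d}$ has rank at least $k$, and that $\mathbf C$ is the output of Algorithm 1. Then

$$(1-\epsilon)\mathbf A_k\mathbf A_k^T\preceq\mathbf U_k\mathbf U_k^T\mathbf C\mathbf C^T\mathbf U_k\mathbf U_k^T\preceq\mathbf A_k\mathbf A_k^T. \tag{2.4}$$

In words, every vector in the row space of $\mathbf A_k$ keeps at least a fraction $1-\epsilon$ of its squared length on the selected features. In particular, this holds for the difference between any two rows of $\mathbf A_k$. The proof, in Sec. 5.2, applies to every set $\Theta$ that satisfies Eqn. 2.2.

The count also shows that $k$ orthogonal directions share a single allowance $\epsilon$ for their losses. With $\sigma_1$ the largest singular value of $\mathbf A$, this gives

$$\|\mathbf A_k\|_F^2-\epsilon\sigma_1^2\leqslant\|\mathbf C\|_F^2\leqslant\|\mathbf A\|_F^2. \tag{2.5}$$

Since $\sigma_1^2\leqslant\|\mathbf A_k\|_F^2$, Bound 2.5 implies the earlier lower bound $(1-\epsilon)\|\mathbf A_k\|_F^2$.

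McCurdy, Ntranos and Pachter (2017) also show that enough randomly sampled and rescaled columns satisfy, with high probability,

$$(1-\epsilon)\mathbf A_k\mathbf A_k^T\preceq\mathbf U_k\mathbf U_k^T\mathbf C\mathbf C^T\mathbf U_k\mathbf U_k^T\preceq(1+\epsilon)\mathbf A_k\mathbf A_k^T. \tag{2.6}$$

Sec. 5.3 gives the statement and a direct proof. Theorem 2.1 does not depend on that section.

## 3. Results

We compare our proofs with the existing ones, first for DCSS and then for random sampling.

### 3.1 *Deterministic selection*

All of the arguments begin by unpacking the SVD in the statement. They differ in what they need afterwards.

McCurdy, Ntranos and Pachter (2017) form the rescaled error matrix

$$\mathbf Y=\mathbf\Sigma_k^{-1}\mathbf U_k^T(\mathbf A\mathbf A^T-\mathbf C\mathbf C^T)\mathbf U_k\mathbf\Sigma_k^{-1}.$$

They show that it is positive semi-definite and identify its trace with the sum of the discarded scores. They then use $\lambda_{\max}(\mathbf Y)\leqslant\operatorname{tr}\mathbf Y$ and $\mathbf Y\preceq\lambda_{\max}(\mathbf Y)\mathbf I$, and undo the rescaling. The conjugation rule for the Loewner ordering is applied four times. Papailiopoulos, Kyrillidis and Boutsidis (2014) also estimate the eigenvalues of an auxiliary matrix, using a perturbation inequality for sums of symmetric matrices.

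The shortest alternative we know starts from the description of leverage scores as sensitivities (see, for example, Padmanabhan, Woodruff and Zhang, 2023). One proves $y_i^2\leqslant\tau_i(\mathbf A_k)\|\mathbf y\|_2^2$ on the row space by the Cauchy–Schwarz inequality. One then shows that the scores sum to $k$, converts Eqn. 2.2 into a bound on the discarded scores, sums over the discarded columns, and subtracts.

The proof in Sec. 5.2 replaces these steps with one choice of basis. It estimates no individual column and uses Eqn. 2.2 exactly as written. Its only other inequality is that deleting coordinates cannot lengthen a vector. That one fact yields both halves of Bound 2.4: applied to $\mathbf q_1$ it gives the upper bound, and applied to the remaining basis vectors it gives the lower bound.

### 3.2 *Random sampling*

The original proof of Bound 2.6 uses the von Neumann trace inequality, a matrix variance calculation, and the intrinsic dimension matrix Bernstein inequality. The last of these rests on Lieb's concavity theorem (Tropp, 2015).

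We use the trace exponential method of Ahlswede and Winter (2002). Each sampled column contributes a matrix of rank at most one, so only the rank-one case of the inequality of Golden (1965) and Thompson (1965) is required. We prove that case by again putting the vector of interest first in a basis. The basis, which makes the off-diagonal entries non-negative, is borrowed from the treatment of the rank-one case of Stahl's theorem by Katsnelson (2016).

The factor $\ln(16k/\delta)$ in the original sample size becomes $\ln(2k/\delta)$. This constant is not new, since it also follows from the matrix Chernoff inequality (Tropp, 2015).

## 4. Discussion

The stopping rule of DCSS controls a sum of squares. Grouped by feature, the terms are leverage scores. Grouped by basis vector, they are the retained squared lengths of $k$ orthonormal directions. Any direction in the row space can be one of the $k$, and Theorem 2.1 follows. The earlier proofs were already short, so the saving lies in the number of steps and in the background required more than in page length. Once the SVD is in place, a reader needs only orthonormal bases and addition.

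## 5. Appendix

### 5.1 *Linear algebra notation*

Fix an SVD $\mathbf A=\mathbf U\mathbf\Sigma\mathbf V^T$, with singular values $\sigma_1\geqslant\sigma_2\geqslant\cdots$. If there are ties, any choice is allowed. The matrices $\mathbf U_k$ and $\mathbf V_k$ consist of the first $k$ columns of the orthogonal matrices $\mathbf U$ and $\mathbf V$. The matrix $\mathbf\Sigma_k=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$ is invertible because $\mathbf A$ has rank at least $k$. From the definitions,

$$\mathbf U_k^T\mathbf A=\mathbf\Sigma_k\mathbf V_k^T,\qquad(\mathbf A_k\mathbf A_k^T)^+=\mathbf U_k\mathbf\Sigma_k^{-2}\mathbf U_k^T. \tag{5.7}$$

For real symmetric matrices, the *Loewner ordering* $\mathbf F\preceq\mathbf G$ means that $\mathbf x^T\mathbf F\mathbf x\leqslant\mathbf x^T\mathbf G\mathbf x$ for all real $\mathbf x$. The squared *Frobenius norm* $\|\mathbf F\|_F^2$ of any matrix is the sum of the squares of its entries.

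### 5.2 *Proof of Bound 2.4*

Fix $\mathbf x\in\mathbb R^n$. The vector $\mathbf A_k^T\mathbf x$ lies in the column space of $\mathbf V_k$, so that space has an orthonormal basis $\mathbf q_1,\dots,\mathbf q_k$ with $\mathbf A_k^T\mathbf x=r\mathbf q_1$ for some $r\geqslant0$. By Eqn. 5.7,

$$\mathbf A^T(\mathbf A_k\mathbf A_k^T)^+\mathbf A=\mathbf V_k\mathbf V_k^T=\sum_{j=1}^k\mathbf q_j\mathbf q_j^T, \tag{5.8}$$

where the last two expressions are both the orthogonal projector onto that space. The diagonal entries on the left are the leverage scores. Adding those indexed by $\Theta$ turns Eqn. 2.2 into

$$\|\mathbf S^T\mathbf q_1\|_2^2+\dots+\|\mathbf S^T\mathbf q_k\|_2^2>k-\epsilon. \tag{5.9}$$

Each of these $k$ terms is at most $1$, because $\mathbf S^T$ only deletes coordinates. Hence $1-\epsilon<\|\mathbf S^T\mathbf q_1\|_2^2\leqslant1$. Multiplying by $r^2$ gives

$$(1-\epsilon)\|\mathbf A_k^T\mathbf x\|_2^2\leqslant\|(\mathbf A_k\mathbf S)^T\mathbf x\|_2^2\leqslant\|\mathbf A_k^T\mathbf x\|_2^2. \tag{5.10}$$

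Since $\mathbf A_k\mathbf S=\mathbf U_k\mathbf U_k^T\mathbf C$ by Eqn. 5.7, this is Bound 2.4, and Theorem 2.1 is proved. ∎

To obtain Bound 2.5, note that Eqn. 5.9 holds for every orthonormal basis of the same space, and take the $\mathbf q_j$ to be the columns of $\mathbf V_k$. The losses $\ell_j=1-\|\mathbf S^T\mathbf q_j\|_2^2$ are non-negative and sum to less than $\epsilon$. Neither deleting columns nor multiplying by $\mathbf U_k^T$ increases the Frobenius norm, and $\mathbf U_k^T\mathbf C=\mathbf\Sigma_k\mathbf V_k^T\mathbf S$. Therefore

$$\|\mathbf A\|_F^2\geqslant\|\mathbf C\|_F^2\geqslant\|\mathbf U_k^T\mathbf C\|_F^2=\sum_{j=1}^k\sigma_j^2(1-\ell_j)\geqslant\|\mathbf A_k\|_F^2-\epsilon\sigma_1^2. \tag{5.11}$$

### 5.3 *Proof of Bound 2.6 for random sampling*

The next statement is Theorem 6.1 of McCurdy, Ntranos and Pachter (2017), with $2k$ in place of $16k$.

**Theorem 5.1** Suppose that $\mathbf A\in\mathbb R^{n\times d}$ has rank at least $k$, that $\epsilon>0$, and that $0<\delta<1$. Write $\gamma$ for the smallest positive leverage score, $m$ for the number of zero scores, and $K=k+m\gamma$. Set $p_i=\tau_i(\mathbf A_k)/K$ when the score is positive, and $p_i=\gamma/K$ otherwise. Draw indices $i_1,\dots,i_t$ independently with these probabilities, and let $\mathbf C$ have columns $\mathbf a_{i_j}/\sqrt{tp_{i_j}}$. If

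$$t\geqslant\frac{2K}{\epsilon^2}\left(1+\frac\epsilon3\right)\ln\frac{2k}\delta, \tag{5.12}$$

then Bound 2.6 holds with probability at least $1-\delta$.

*Reduction to unit vectors.* Let $\mathbf v_i^T$ be row $i$ of $\mathbf V_k$. Eqn. 5.8 gives $\|\mathbf v_i\|_2^2=\tau_i(\mathbf A_k)$, so the scores sum to $k$ and the $p_i$ sum to $1$. Each vector $\mathbf w_j=\mathbf v_{i_j}/\sqrt{Kp_{i_j}}$ has length $1$ or $0$, and

$$\mathbb E(\mathbf w_j\mathbf w_j^T)=\mathbf V_k^T\mathbf V_k/K=\mathbf I/K.$$

Put $\mathbf M_j=\sum_{l\leqslant j}\mathbf w_l\mathbf w_l^T$ and $\mu=t/K$. For $\mathbf x\in\mathbb R^n$ and $\mathbf z=\mathbf\Sigma_k\mathbf U_k^T\mathbf x$, Eqn. 5.7 gives

$$\mathbf x^T\mathbf A_k\mathbf A_k^T\mathbf x=\mathbf z^T\mathbf z,\qquad\mathbf x^T\mathbf U_k\mathbf U_k^T\mathbf C\mathbf C^T\mathbf U_k\mathbf U_k^T\mathbf x=\mathbf z^T\mathbf M_t\mathbf z/\mu.$$

It is therefore enough to show that, with probability at least $1-\delta$, all eigenvalues of $\mathbf M_t$ lie between $(1-\epsilon)\mu$ and $(1+\epsilon)\mu$.

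*Adding one vector.* We claim that for every real symmetric $\mathbf H$, every real $s$, and every $\mathbf w$ of length $1$ or $0$,

$$\operatorname{tr}e^{\mathbf H+s\mathbf w\mathbf w^T}\leqslant\operatorname{tr}e^{\mathbf H}+(e^s-1)\,\mathbf w^Te^{\mathbf H}\mathbf w. \tag{5.13}$$

The case $\mathbf w=\mathbf 0$ is trivial. Otherwise, complete $\mathbf w$ to an orthonormal basis using eigenvectors $\mathbf q$ of the compression of $\mathbf H$ to $\mathbf w^\perp$, with signs chosen so that $\mathbf w^T\mathbf H\mathbf q\geqslant0$. In this basis, the off-diagonal entries of $\mathbf H$ are non-negative, and $\mathbf w\mathbf w^T$ becomes $\mathbf E=\operatorname{diag}(1,0,\dots,0)$. Adding $c\mathbf I$ to $\mathbf H$ multiplies both sides of Eqn. 5.13 by $e^c$, so we may also assume that the diagonal entries of $\mathbf H$ are at least $|s|$.

For $u$ between $0$ and $s$, both $\mathbf H+u\mathbf E$ and $\mathbf H+u\mathbf I$ now have non-negative entries. When $u\geqslant0$, the first is entrywise at most the second, and the exponential series gives $(e^{\mathbf H+u\mathbf E})_{11}\leqslant e^u(e^{\mathbf H})_{11}$. When $u\leqslant0$, both comparisons are reversed. Termwise differentiation and cyclicity of the trace give $\frac{d}{du}\operatorname{tr}e^{\mathbf H+u\mathbf E}=(e^{\mathbf H+u\mathbf E})_{11}$. Thus

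$$\operatorname{tr}e^{\mathbf H+s\mathbf E}-\operatorname{tr}e^{\mathbf H}=\int_0^s(e^{\mathbf H+u\mathbf E})_{11}\,du\leqslant(e^{\mathbf H})_{11}\int_0^se^u\,du.$$

For $s<0$, the reversed comparison is offset by the reversed orientation of the integral. This proves Eqn. 5.13.

*Tail bounds.* Apply Eqn. 5.13 with $\mathbf H=s\mathbf M_{j-1}$ and $\mathbf w=\mathbf w_j$, which are independent. Taking expectations gives

$$\mathbb E\operatorname{tr}e^{s\mathbf M_j}\leqslant\left(1+\frac{e^s-1}K\right)\mathbb E\operatorname{tr}e^{s\mathbf M_{j-1}}.$$

Since $\mathbf M_0=\mathbf 0$ and $1+a\leqslant e^a$, it follows that

$$\mathbb E\operatorname{tr}e^{s\mathbf M_t}\leqslant k\exp\big(\mu(e^s-1)\big). \tag{5.14}$$

Every eigenvalue $\lambda$ of $\mathbf M_t$ satisfies $e^{s\lambda}\leqslant\operatorname{tr}e^{s\mathbf M_t}$. Put $h(\epsilon)=(1+\epsilon)\ln(1+\epsilon)-\epsilon$. Markov's inequality, first with $s=\ln(1+\epsilon)$ and then with $s=-\epsilon$, gives

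$$\begin{aligned}
\mathbf P\big(\lambda_{\max}(\mathbf M_t)\geqslant(1+\epsilon)\mu\big)&\leqslant ke^{-\mu h(\epsilon)},\\
\mathbf P\big(\lambda_{\min}(\mathbf M_t)\leqslant(1-\epsilon)\mu\big)&\leqslant ke^{\mu(e^{-\epsilon}-1+\epsilon-\epsilon^2)}\leqslant ke^{-\mu\epsilon^2/2}.
\end{aligned} \tag{5.15}$$

The last step uses $e^{-\epsilon}\leqslant1-\epsilon+\epsilon^2/2$.

Finally, let $g(\epsilon)=\epsilon^2/\big(2(1+\epsilon/3)\big)$, which is at most $\epsilon^2/2$. Both $g$ and $h$ vanish at $0$ along with their first derivatives, and for $\epsilon\geqslant0$,

$$g''(\epsilon)=(1+\epsilon/3)^{-3}\leqslant(1+\epsilon)^{-1}=h''(\epsilon).$$

Hence $g\leqslant h$. Each probability in Eqn. 5.15 is therefore at most $ke^{-\mu g(\epsilon)}$, which is at most $\delta/2$ by Eqn. 5.12. A union bound completes the proof. ∎
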